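# THE CRITICAL EXPONENT AND THE TAIL OF THE RANDOM CONSTANT IN THE EXPONENTIAL STABILITY OF PREDICTIVE FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the predictive filter of a possibly misspecified hidden Markov model with finitely many states, primitive true and assumed transition matrices, and positive assumed read-out densities. Let $C_\alpha$ be the smallest random constant with which the filter forgets its initial condition at exponential rate $\alpha$. It is known that $\mathrm EC_\alpha^s<\infty$ for small $\alpha$ if the read-out likelihood ratios have moments of all orders. We assume only the $s$-th moment, which is necessary unless the assumed transition matrix has rank one, and identify the exponent $\alpha_s$ at which $\mathrm EC_\alpha^s$ becomes infinite. No moment is needed for initial distributions bounded away from zero. If moreover the assumed transition matrix is invertible, the assumed densities are distinct and the true densities are positive, we prove that $\mathrm P(C_{\alpha_s}>t)\sim ct^{-s}$ with $c>0$. Without these three conditions the same order holds up to a power of $\log t$, provided that $\alpha_s$ is below the almost sure rate. The logarithmic factor can occur.

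**Key words:** hidden Markov models, predictive filters, random matrix products, risk processes, Cramér–Lundberg asymptotics.

## 1. Introduction

The likelihood of a hidden Markov model is computed from the predictive filter $p_n(q)$, which is run with an assumed model and an assumed initial distribution $q$. The statistical theory of these models rests on inequalities of the form

$$\|p_n(q)-p_n(q')\|_{TV}\le Ce^{-\alpha n}\|q-q'\|_{TV},\qquad n\ge0,\tag{1}$$

where $\alpha>0$ is deterministic and $C$ depends on the observations.

Atar and Zeitouni [1] related the almost sure rate to a gap between Lyapunov exponents; see also [4]. Le Gland and Mevel [14] treated misspecified models with primitive transition matrices. Gerencsér, Michaletzky and Molnár-Sáska [11] then addressed the integrability of $C$. Assuming all moments of the likelihood ratios, they used a comparison with a risk process to show that for each $s>1$ some small $\alpha$ gives $\mathrm EC^s<\infty$.

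Later work enlarged the class of models, to general state spaces in [6, 10, 19] and to pairwise Markov models in [15]. It gives convergence almost surely or in the mean, or constants that are almost surely finite. To our knowledge, neither the best exponent for a given moment nor the tail of the best constant has been determined.

We address both questions. Theorem 5.1 replaces the small exponent of [11] by the exact threshold $\alpha_s$, and reduces its moment hypothesis to a single moment, which is necessary apart from a trivial case. It also finds the tail at the threshold up to logarithms, when $\alpha_s$ is below the almost sure rate. Our main result, Theorem 6.1, gives the exact tail asymptotics for an invertible assumed transition matrix, distinct assumed densities and positive true densities. No non-lattice condition is imposed.

The closest tail theorems are those of Kesten [13] and of Guivarc'h and Le Page [12]; see [9] for a Markov-dependent version of the former. They concern norms of products of non-negative, or of strongly irreducible and proximal, matrices. The constant in (1) is governed by a *quotient* of two such norms, and the action in the numerator has signs and may be reducible. We therefore argue directly.

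Several tools are borrowed. The risk-process viewpoint comes from [11]. Our martingales adapt the extremal norms of Barabanov and Protasov, see [3, 17], and we use a block triangular reduction as in [8]. The limit is obtained by a Choquet–Deny argument, in the tradition of [7, Ch. XI] and [12]. That Zariski density excludes lattice behavior is an idea of Benoist, see [2, Ch. 7]; we prove the form needed here.

## 2. Hidden Markov models

Let $(X_n)$ be a stationary Markov chain on $\mathcal X=\{1,\dots,N\}$, $N\ge2$, with transition matrix $Q^*$. Given this chain, the read-outs $Y_n$ are independent, take values in a Polish space, and have densities $b^{*X_n}$ with respect to a $\sigma$-finite measure $\lambda$. The filter uses a transition matrix $Q$ and probability densities $b^x$.

**Standing assumptions.** There is an $r$ with $Q^r>0$ and $Q^{*r}>0$, and $b^x(y)>0$ for all $x,y$.

Write $\mathrm P_x$ for the law given $X_0=x$. Then $\mathrm P$ is a mixture of the $\mathrm P_x$ with positive weights. The Markov property will refer to $\mathcal F_n=\sigma(X_0,\dots,X_n,Y_0,\dots,Y_{n-1})$. The letter $c$ denotes positive finite constants that may change from line to line, and $\asymp$ means comparability up to such constants.

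Vectors are rows, $|\cdot|$ is the $\ell^1$ norm, and $\mathbf 1=(1,\dots,1)$. Put $B(y)=\operatorname{diag}(b^x(y))$ and

$$M_{k,n}=B(Y_k)Q\cdots B(Y_{n-1})Q,\qquad M_n=M_{0,n},\qquad \delta(y)=\frac{\max_xb^x(y)}{\min_xb^x(y)}.$$

With the notation $q\cdot M=qM/|qM|$, the predictive filter is $p_n(q)=q\cdot M_n$.

Fix $0\le\epsilon<1/N$, and let $\mathcal P(\epsilon)$ be the set of probability vectors with all entries at least $\epsilon$. Let $L_\epsilon(M)$ be the Lipschitz constant of $q\mapsto q\cdot M$ on $\mathcal P(\epsilon)$. The smallest constant for which (1) holds on $\mathcal P(\epsilon)$ is

$$C_\alpha=\sup_{n\ge0}e^{\alpha n}L_\epsilon(M_n).$$

The result that we improve reads as follows.

**Proposition 2.1** ([11, Theorem 5.1]). *Let $\epsilon=0$, and let $\delta(Y_0)$ have moments of all orders. Then for each $s>1$ there is an $\alpha>0$ with $\mathrm EC_\alpha^s<\infty$.*

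A non-negative matrix is *allowable* if it has no zero row or column. Birkhoff's coefficient of a positive matrix is

$$\tau(M)=\tanh\frac{\Delta(M)}4,\qquad \Delta(M)=\max_{i,j,k,l}\log\frac{M_{ik}M_{jl}}{M_{il}M_{jk}},$$

and $\tau(M)=1$ for other allowable matrices. It satisfies $\tau(MM')\le\tau(M)\tau(M')$, see [18, Ch. 3]. Hence $k_n(s)=\max_x\mathrm E_x\tau(M_n)^s$ is submultiplicative in $n$, and $k_r(s)<1$.

**Definition 2.1.** For $s>0$ the *critical exponent* is

$$\alpha_s=-\lim_{n\to\infty}\frac{\log\mathrm E\tau(M_n)^s}{ns}=\sup_{n\ge1}\frac{-\log k_n(s)}{ns}\in(0,\infty].\tag{2}$$

By Hölder's inequality, $\alpha_s$ is non-increasing and $s\alpha_s$ is concave. We put $\alpha_0=\lim_{s\downarrow0}\alpha_s$.

**Remark 2.1.** The number $\alpha_0$ is the almost sure limit $\gamma$ of $-n^{-1}\log\tau(M_n)$ given by Kingman's theorem. Indeed, Jensen's inequality gives $\alpha_0\le\gamma$. If $\alpha<\gamma$, Fatou's lemma gives an $n$ with $\mathrm E_x\log(e^{\alpha n}\tau(M_n))<0$ for all $x$. Then $e^{\alpha ns}k_n(s)<1$ for small $s$, so $\alpha<\alpha_0$.

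## 3. Projective products and cycles

Let $V$ be the space of antisymmetric real $N\times N$ matrices. Euclidean norms and their operator norms are denoted by $\|\cdot\|$. Write $u\wedge v=u^Tv-v^Tu$, and let $M$ act on $V$ by $w\hat M=M^TwM$. Then $(u\wedge v)\hat M=uM\wedge vM$, and

$$\rho(M)=\|\hat M\|/\|M\|^2\le1$$

is the ratio of the second to the first singular value of $M$.

The derivative of $q\mapsto q\cdot M$ in the direction $v$ is $\mathbf 1\big((q\wedge v)\hat M\big)/|qM|^2$. Therefore

$$L_\epsilon(M)=\max_{(q,w)\in S^\epsilon}\frac{|\mathbf 1(w\hat M)|}{|qM|^2},\qquad S^\epsilon=\{(q,q\wedge v):q\in\mathcal P(\epsilon),\ v\mathbf 1^T=0,\ |v|=1\}.\tag{3}$$

**Lemma 3.1.** *Let $M$ be allowable and $0<\epsilon_0<1/N$. With constants depending only on $N,\epsilon,\epsilon_0$:*

*(i) $\rho(M)\le cL_\epsilon(M)$, and $L_\epsilon(M)\le c\rho(M)$ if $\epsilon>0$;*

*(ii) $\rho(M)\le c\tau(M)$;*

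*(iii) if the normalized rows of $G$ and $G'$ lie in $\mathcal P(\epsilon_0)$, then $\tau(GG')\le c\rho(G')$.*

*Proof.* (i) Choose a basis $q^1,\dots,q^N$ of $\mathbb R^N$ in $\mathcal P(\epsilon)$. The first bound follows from

$$(q^i\wedge q^j)\hat M=|q^iM|\,|q^jM|\;(q^i\cdot M)\wedge(q^j\cdot M-q^i\cdot M).$$

The second follows from (3) and $|qM|\ge\epsilon\|M\|$.

(ii) We may assume $M>0$. Each $2\times2$ minor has modulus at most $(1-e^{-\Delta(M)})\|M\|^2\le4\tau(M)\|M\|^2$.

(iii) The normalized rows of $GG'$ lie in $\mathcal P(\epsilon_0)$, within distance $2L_{\epsilon_0}(G')$ of each other. Hence $\Delta(GG')\le c\rho(G')$ by (i). □

Fix $s>0$, $\alpha\ge0$ and a level $K>1$. Divide time into consecutive blocks of length $r$, and call a block *good* if $\delta(Y_n)\le K$ throughout it. Let $T_0=0$, let $T_m$ be the first time after the $m$-th good block, and put

$$G_m=M_{T_{m-1},T_m},\qquad\Lambda_m=e^{\alpha(T_{m+1}-T_m)}.$$

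The $T_m$ are stopping times. Entrywise we have

$$Q^r\prod_{k<r}\min_xb^x(Y_k)\le M_r\le Q^r\prod_{k<r}\max_xb^x(Y_k).\tag{4}$$

Since $G_m$ ends with a good block, its normalized rows lie in $\mathcal P_0=\mathcal P(\epsilon_0)$, where $\epsilon_0=K^{-r}\min_{i,j}(Q^r)_{ij}$.

Given the past, a block is bad with probability at most $r\max_x\mathrm P_x(\delta(Y_0)>K)$. We can therefore choose $K$ so large that

$$c_0=\max_x\mathrm E_xe^{(\alpha+1)(s+1)T_1}<\infty.\tag{5}$$

This requires no moment assumption. Moments enter only through the first cycle, by way of the condition

$$\epsilon>0\quad\text{or}\quad\mathrm E\,\delta(Y_0)^s<\infty.\tag{M}$$

Let $D=\delta(Y_0)\cdots\delta(Y_{r-1})$ if $\epsilon=0$, and $D=1$ otherwise. Put

$$J=De^{\alpha T_1},\qquad R=\sup_{n\ge0}e^{\alpha n}\rho(M_n),$$

and let $R'$ be the analogue of $R$ for the process started at time $T_1$.

**Lemma 3.2.** *For all $n$ and $(q,w)\in S^\epsilon$ we have $\|w\hat M_n\|/|qM_n|^2\le cD$. Moreover $R/c\le C_\alpha\le cJR'$, and (M) implies $\mathrm EJ^s<\infty$.*

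*Proof.* For $w=q\wedge v$ the first quotient is at most $c|vM_n|/|qM_n|$. If $\epsilon>0$, this is bounded. If $\epsilon=0$, it is at most $c$ times the ratio of the largest to the smallest row sum of $M_n$. That ratio is at most $D$ for $n<r$, and at most $cD$ for $n\ge r$ by (4).

The bounds on $C_\alpha$ now follow from Lemma 3.1(i) and from $L_\epsilon(M_n)\le L_\epsilon(G_1)L_{\epsilon_0}(M_{T_1,n})$ for $n\ge T_1$.

Finally, $T_1$ is at most $r$ plus its analogue for the process started at time $r$. So $\mathrm EJ^s\le c\,\mathrm ED^s$ by (5). For $\epsilon=0$, conditional independence gives $\mathrm ED^s\le(\max_x\mathrm E_x\delta(Y_0)^s)^r$. □

## 4. The derivative of the filter as a risk process

Throughout this section $\alpha=\alpha_s<\infty$. Multiply pairs $g=(n,M)$ by the rule $(n,M)(n',M')=(n+n',MM')$, and let them act by

$$(q,w)g=\Big(q\cdot M,\ e^{\alpha n}\frac{w\hat M}{|qM|^2}\Big).\tag{6}$$

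For $q\in\mathcal P_0$, the second coordinate is a linear function of $w$ with norm $\asymp e^{\alpha n}\rho(M)$.

Given $\xi=(x,q,w)\in\mathcal X\times\mathcal P_0\times V$, define under $\mathrm P_x$

$$x_m=X_{T_m},\qquad(q_m,w_m)=(q,w)(T_m,M_{T_m}).$$

Then $\xi_m=(x_m,q_m,w_m)$ is a Markov chain. We denote its transition operator by $\Pi$, and call $H$ *harmonic* if $\Pi H=H$. With $\|\xi\|=\|w\|$ and $R_m=e^{\alpha T_m}\rho(M_{T_m})$ we have

$$\|\xi_m\|\le cR_m\|\xi_0\|,\qquad\|\xi_{m+1}\|\le c\Lambda_m\|\xi_m\|,\qquad\mathrm E(\Lambda_m^{s+1}\mid\mathcal F_{T_m})\le c_0.\tag{7}$$

A family $W=(W_x)_{x\in\mathcal X}$ of subspaces of $V$ is *invariant* if $W_x\hat G_1\subset W_{x_1}$ holds $\mathrm P_x$-almost surely for each $x$. For invariant families $W'\subset W$, the chain is also defined on $U=W/W'$, and (7) holds for the quotient norms. We call $U\ne0$ *simple* if no invariant family lies strictly between $W'$ and $W$. Put

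$$a_m(U)=\sup\{\mathrm E_x\|w_m\|^s:\ x\in\mathcal X,\ q\in\mathcal P_0,\ w\in U_x,\ \|w\|\le1\}.$$

This sequence is submultiplicative, and $a_m(U)\le a_m(V)\asymp\max_x\mathrm E_xR_m^s$.

**Lemma 4.1.** *We have $a_m(V)\le e^{o(m)}$ and $\sum_ma_m(V)=\infty$.*

*Proof.* Let $l=\log c_0$. Splitting according to whether $T_m\le lm$ and using Lemma 3.1(ii), we get

$$\mathrm E_xR_m^s\le c\sum_{n\le lm}e^{\alpha sn}k_n(s)+e^{-lm}\mathrm E_xe^{(\alpha s+1)T_m}.$$

The sum is $e^{o(m)}$ by (2), and the last term is at most $1$ by (5).

If $m\ge1$ and $T_{m+1}\le n<T_{m+2}$, then $\tau(M_n)\le c\rho(G_2\cdots G_{m+1})$ by Lemma 3.1(iii). The Markov property at $T_1$ and $T_{m+1}$, together with (5), gives

$$\sum_ne^{\alpha sn}k_n(s)\le c+c\sum_ma_m(V).$$

By (2), every term on the left is at least $1$. □

The next lemma supplies the counterpart of Lundberg's exponential martingale.

**Lemma 4.2.** *Let $U$ be simple. Either $a_m(U)$ decays geometrically, or there is a continuous harmonic function $H$ on $U$ with $H(x,q,tw)=|t|^sH(x,q,w)$ and $H\asymp\|w\|^s$.*

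In the second case we call $U$ *critical*. Then $\mathrm E_x\|w_m\|^s\asymp\|w\|^s$, uniformly in $m$ and in the initial state.

*Proof.* By submultiplicativity we may assume $\sum_ma_m(U)=\infty$. For $0<z<1$ let

$$H_z(x,q,w)=\sum_{m\ge0}z^m\mathrm E_x\|w_m\|^s,\qquad\beta_z=\sup_{\|w\|\le1}H_z.$$

These are finite by Lemma 4.1. The functions $H_z$ have two properties:

- $H_z(x,q,w)\le(\max_iq_i'/q_i)^{2s}H_z(x,q',w)$, by (6);
- $H_z^{1/\max(1,s)}$ is subadditive in $w$.

The individual terms have the same properties. So $a_m(U)$ is bounded by a constant times the sum of $\mathrm E_x\|w_m\|^s$ over a fixed finite list of initial states. Hence $\beta_z\to\infty$ as $z\uparrow1$.

The two properties also make $H_z/\beta_z$ locally equicontinuous. Let $H$ be a locally uniform limit along a sequence $z\uparrow1$. Its maximum over $\|w\|\le1$ is $1$. Since $H_z=\|w\|^s+z\Pi H_z$, dominated convergence gives $H=\Pi H$.

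The zero set of $H(x,q,\cdot)$ is a subspace that does not depend on $q$. By harmonicity these subspaces form an invariant family. It is not all of $U$, so it is zero. Compactness now gives $H\asymp\|w\|^s$. □

**Lemma 4.3.** *The sequence $a_m(V)$ grows at most polynomially. In every maximal chain $0=W^0\subsetneq\dots\subsetneq W^d=V$ of invariant families, some factor $W^i/W^{i-1}$ is critical.*

*Proof.* Let $W'\subset W$ be invariant. Decompose the chain in $W$ orthogonally as $w_m=w_m'+w_m''$, with $w'_m\in W'_{x_m}$. Then $\|w_m''\|$ is the norm of the chain in $W/W'$.

Let $A_j$ be the linear map in (6) that takes $w_{j-1}$ to $w_j$. Put $\zeta_0=w_0'$, and let $\zeta_j$ be the projection of $w''_{j-1}A_j$ on $W'_{x_j}$. Then $w_m'=\sum_{j\le m}\zeta_jA_{j+1}\cdots A_m$. By (7) and the Markov property,

$$a_m(W)\le c(m+2)^s\Big(a_m(W/W')+a_m(W')+\sum_{j=1}^ma_{j-1}(W/W')\,a_{m-j}(W')\Big).$$

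The sequences $a_m(W^i/W^{i-1})$ are bounded by Lemma 4.2, so induction gives polynomial growth. If they all decayed geometrically, so would $a_m(V)$, contrary to Lemma 4.1. □

Suppose now that $\alpha_s<\alpha_0$, and choose $s'\in(0,s)$ with $\alpha<\alpha_{s'}$. By (2) and Lemma 3.1(ii), there is a $\vartheta<1$ such that

$$\mathrm E_xR_m^{s'}\le\mathrm E_x\sup_{n\ge m}\big(e^{\alpha n}\rho(M_n)\big)^{s'}\le c\vartheta^m.\tag{8}$$

We shall also apply (6) to every point of a compact set $S$ of pairs $(q,w)$. This gives a chain $\xi_m=(x_m,S_m)$ that satisfies (7) with $\|\xi\|=\|S\|=\max_{(q,w)\in S}\|w\|$.

**Lemma 4.4.** *Let $\alpha_s<\alpha_0$. Consider either chain, on a set of states that it does not leave and that carries a harmonic function $H\asymp\|\xi\|^s$. Let $\|\xi_0\|\le t$ and $\sigma=\inf\{m:\|\xi_m\|>t\}$. Then*

$$\mathrm P(\sigma<\infty)\asymp\frac{\|\xi_0\|^s}{t^s},\qquad\mathrm E\sum_{m\le\sigma}\|\xi_m\|^{s+1}\le ct\|\xi_0\|^s.\tag{9}$$

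*Proof.* The maximal inequality for the martingale $H(\xi_m)$ gives $\mathrm P(\sup_m\|\xi_m\|>u)\le c\|\xi_0\|^su^{-s}$ for all $u>0$.

Once $\|\xi_m\|$ has entered $(u,2u]$, its expected number of visits to this interval is at most $\max_x\sum_j\mathrm P_x(cR_j>1/2)$, which is finite by (8). The total expected number of visits is therefore at most $c\|\xi_0\|^su^{-s}$. Multiply by $(2u)^{s+1}$ and sum over $u=t/2,t/4,\dots$. This bounds the terms $m<\sigma$ in (9), and (7) then bounds the term $m=\sigma$.

It follows that $H(\xi_{m\wedge\sigma})$ has an integrable majorant. Also $\|\xi_m\|\to0$ almost surely, by (8). Optional stopping and Hölder's inequality give

$$H(\xi_0)=\mathrm E[H(\xi_\sigma);\sigma<\infty]\le c\,\mathrm P(\sigma<\infty)^{1/(s+1)}\big(t\|\xi_0\|^s\big)^{s/(s+1)},$$

which is the lower bound. □

## 5. The critical exponent for primitive transition matrices

We can now sharpen Proposition 2.1. Only the standing assumptions are used.

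**Theorem 5.1.** *Let $Q$ and $Q^*$ be primitive, let $b^x(y)>0$ for all $x,y$, and let $s>0$.*

*(a) Under (M), $\mathrm EC_\alpha^s$ is finite for $0\le\alpha<\alpha_s$ and infinite for $\alpha>\alpha_s$.*

*(b) If (M) fails and $Q$ has rank at least two, then $\mathrm EC_\alpha^s=\infty$ for all $\alpha\ge0$.*

*(c) If (M) holds and $\alpha_s<\alpha_0$, there are finite positive constants $c,\beta$ such that*

$$c^{-1}t^{-s}\le\mathrm P(C_{\alpha_s}>t)\le c\,t^{-s}(\log t)^\beta,\qquad t\ge2.$$

*Proof.* (a) If $\alpha<\alpha_s$, then $\mathrm E_xR^s\le c\sum_ne^{\alpha sn}k_n(s)<\infty$. Lemma 3.2 and the Markov property at $T_1$ give $\mathrm EC_\alpha^s<\infty$.

Next let $\alpha'>\alpha=\alpha_s$. Lemma 3.1(i) gives $R_m\le ce^{-(\alpha'-\alpha)m}C_{\alpha'}$. Thus $\mathrm EC_{\alpha'}^s<\infty$ would contradict Lemma 4.1.

(b) Here $\epsilon=0$. Write $b^x=b^x(Y_0)$, let $i$ maximize and $j$ minimize $b^x$, and let $Q_x$ denote the rows of $Q$. We may assume $i\ne j$. Differentiate $p_1$ in the direction $e_i-e_j$.

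If $Q_i\ne Q_j$, the derivative at $e_j$ is $\delta(Y_0)(Q_i-Q_j)$. Otherwise choose $k$ with $Q_k\ne Q_j$ and take $q=(b^ke_j+b^je_k)/(b^j+b^k)$. The derivative at $q$ is $(b^i-b^j)(Q_j-Q_k)/(2|qM_1|)$, and $|qM_1|\le2b^j$. In both cases $C_\alpha\ge(\delta(Y_0)-1)/c$.

(c) Let $\alpha=\alpha_s$. Start the chain at a unit vector in a critical factor, which exists by Lemma 4.3. Then $\sup_m\|w_m\|\le cR\le cC_\alpha$, and Lemma 4.4 gives the lower bound.

For $T_m\le n<T_{m+1}$, (6) gives $e^{\alpha n}\rho(M_n)\le cR_m\Lambda_m$. Hence, by (7) and (8),

$$\mathrm P_x(R>t)\le ct^{-s}\sum_{m<k}a_m(V)+c\vartheta^k,\qquad t\ge1,\ k\ge1.$$

Take $k$ to be a large multiple of $\log(2+t)$. By Lemma 4.3, $\mathrm P_x(R>t)\le ct^{-s}\log^\beta(2+t)$ for all $t>0$. The upper bound follows from Lemma 3.2 by conditioning on $\mathcal F_{T_1}$. □

**Remark 5.1.** Part (a) with $\epsilon>0$ and Lemma 3.1(i) show that

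$$\alpha_s=-\limsup_{n\to\infty}(ns)^{-1}\log\mathrm E\rho(M_n)^s.\tag{10}$$

Logarithmic corrections are known for triangular affine recursions [5]. They also occur for filters.

**Example 5.1.** Let $N\ge4$, let $\pi$ be the uniform distribution, and let $W=\{v:v_1=0,\ v\mathbf 1^T=0\}$. Let the matrix $A$ vanish on $W^\perp$ and act on $W$ as a single Jordan block with eigenvalue $1$. For small $\eta\in(0,1/2)$, the matrix $Q=\mathbf 1^T\pi+\eta A$ is stochastic and positive. Let the $Y_n$ be independent fair bits, and take positive densities with $b^1\ne b^2=\dots=b^N$.

Divide the factors of $M_n$ by $b^2(Y_k)$. The product preserves $W$, where it equals $\eta^nA^n$. It also preserves $W^\perp$, where for $n\ge1$ it has rank one and norm $\asymp\prod_{k<n}l_k$, with

$$l_k=\big(N-1+b^1(Y_k)/b^2(Y_k)\big)/N>1/2.$$

Hence $\rho(M_n)\asymp(n+1)^{N-3}\prod_{k<n}(\eta/l_k)$. By (10), $\alpha_s=-s^{-1}\log\mathrm E(\eta/l_0)^s$, which is strictly decreasing in $s$.

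By Cramér's estimate, the random walk with steps $\alpha_s+\log(\eta/l_k)$ exceeds $u$ with probability $\asymp e^{-su}$. It needs at least $u/c$ steps to do so. Consequently

$$\mathrm P(C_{\alpha_s}>t)\ge c^{-1}t^{-s}(\log t)^{(N-3)s}.$$

## 6. The exact tail for invertible transition matrices

The main result of the paper is the following Cramér–Lundberg theorem.

**Theorem 6.1.** *In addition to the standing assumptions, let $Q$ be invertible, let $b^{*x}(y)>0$ for all $x,y$, and let $\lambda\{b^i\ne b^j\}>0$ whenever $i\ne j$. Then $s\mapsto\alpha_s$ is finite, continuous and strictly decreasing on $(0,\infty)$. For each $s>0$ satisfying (M), the limit*

$$\lim_{t\to\infty}t^s\,\mathrm P(C_{\alpha_s}>t)$$

*exists and lies in $(0,\infty)$. In particular, for $s>0$ and $\alpha\ge0$, we have $\mathrm EC_\alpha^s<\infty$ if and only if (M) holds and $\alpha<\alpha_s$.*

We assume the three additional conditions for the rest of the proof. For large $K$, the event that $\delta(Y_k)\le K$ for all $k<n$ has probability at least $2^{-n}$. On this event $\rho(M_n)\ge(K\|Q\|\|Q^{-1}\|)^{-n}$. So $\alpha_s$ is finite, and it is continuous by concavity of $s\alpha_s$.

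Fix $s$ and put $\alpha=\alpha_s$. Distinct probability densities are not proportional. We may therefore enlarge $K$ so that no ratio $b^i/b^j$, $i\ne j$, is almost everywhere constant on $\{\delta\le K\}$.

Since $Q^{*r}>0$ and $b^{*x}>0$, the law of $(x_1,T_1,G_1)$ under $\mathrm P_x$ has support $\mathcal X\times\Sigma$, where $\Sigma\subset\mathbb N\times GL_N(\mathbb R)$ does not depend on $x$. Let $\Gamma$ be the semigroup generated by $\Sigma$ and $(0,I)$, with elements $g=(n_g,M_g)$. The Zariski closure of the matrices $M_g$ is a group. Let $\mathbf G$ be its identity component, and put $\Gamma_0=\{g\in\Gamma:M_g\in\mathbf G\}$. The matrices of $\Gamma_0$ are Zariski dense in $\mathbf G$.

We use two known results.

- Rational representations of a real algebraic group with reductive identity component are completely reducible. For a connected split reductive group, an irreducible representation is determined by its highest weight, which has multiplicity one [16, Ch. 22].
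- In a Zariski dense subsemigroup of a connected semisimple real algebraic group, the loxodromic elements are Zariski dense [2, Theorem 6.36]. In a split group, these are the elements of split maximal tori at which no root has modulus one.

**Lemma 6.1.** *The group $\mathbf G$ is reductive and acts irreducibly on $\mathbb R^N$. There is an $h\in\Gamma_0$ such that:*

*(i) $M_h$ is positive and diagonalizable, with eigenvalues $\theta_1>\theta_2\ge\dots\ge\theta_N>0$;*

*(ii) on each irreducible $\mathbf G$-submodule $U$ of $V$, the largest eigenvalue $\mu_U$ of $\hat M_h$ is simple, and non-isomorphic submodules have different $\mu_U$.*

*Proof.* Let $B,B'$ be positive diagonal matrices in the support of the law of $B(Y_0)$ restricted to $\{\delta(Y_0)\le K\}$. Both $BQ(B'Q)^{r-1}$ and $(B'Q)^r$ occur in $\Sigma$, so $BB'^{-1}$ lies in the Zariski closure.

The logarithms of these quotients generate a subgroup of $\mathbb R^N$ that lies in no hyperplane $\{u_i=u_j\}$, and hence not in the union of these hyperplanes. Taking powers, we find in $\mathbf G$ a diagonal matrix $D_0$ with distinct positive entries, and also a positive matrix.

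Only coordinate subspaces are invariant under $D_0$, and a positive matrix preserves no non-trivial one. So $\mathbf G$ is irreducible on $\mathbb C^N$. It is therefore reductive, and its centre consists of scalars. A maximal torus containing $D_0$ consists of diagonal matrices, so $\mathbf G$ is split.

Apply the density of loxodromic elements to $\mathbf G$ modulo its centre. We obtain a loxodromic $g\in\Gamma_0$ for which $\hat M_g^2$ has the largest possible number of distinct eigenvalues, since this is a non-empty Zariski open condition. Then $h=g^2$ has positive eigenvalues and separates the weights of $V$. Order the roots so that the positive ones exceed $1$ at $M_h$. Then $\mu_U$ is the value of the highest weight of $U$, which gives (ii). Perron's theorem gives $\theta_1>\theta_2$. □

From now on a *set* $S$ means a non-empty compact subset of $\mathcal P_0\times V$ that is symmetric under $w\mapsto-w$. Sets carry the Hausdorff distance $d_H$, and $tS$ is obtained by multiplying the coordinate $w$ by $t$. For $\xi=(x,S)$ we write $t\xi=(x,tS)$ and $\xi g=(x,Sg)$. The next lemma replaces the usual non-lattice hypothesis.

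**Lemma 6.2.** *Let $\|S\|>0$. There are $g_0\in\Gamma$, $\nu>0$ and a set $S_+$ with $\|S_+\|>0$ such that $\nu^{-n}Sg_0h^n\to S_+$. Moreover, there is an $A\subset(0,\infty)$, containing $1$ and generating a dense multiplicative subgroup, such that for each $a\in A$ some $g\in\Gamma$ satisfies $\nu^{-n}S_+gh^n\to aS_+$.*

*Proof.* Among the isotypic components of $V$ on which $S$ has non-zero projection, choose the component $U\otimes\mathbb R^l$ with the largest $\mu=\mu_U$. Let $u$ and $\psi$ be an eigenvector and an eigenfunctional of $\hat M_h$ on $U$ for $\mu$, with $\psi(u)=1$. Let $q_+$ be the left Perron probability vector of $M_h$, and let $\ell$ be the positive eigenfunctional with $\ell(q_+)=1$. Put $\nu=e^{\alpha n_h}\mu/\theta_1^2$.

By irreducibility there is a $g_0\in\Gamma_0$ such that $\psi\otimes\mathrm{id}$ does not vanish identically on the projection of $Sg_0$. By (6) and Lemma 6.1, $\nu^{-n}Sg_0h^n$ converges to a set $S_+=\{q_+\}\times(u\otimes S')$, where $S'\subset\mathbb R^l$ is symmetric and non-zero. In the same way, for $g\in\Gamma_0$,

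$$\nu^{-n}S_+gh^n\to|\phi(g)|S_+,\qquad\phi(g)=e^{\alpha n_g}\frac{\psi(u\hat M_g)}{\ell(q_+M_g)^2}.$$

Let $A$ consist of the non-zero values of $|\phi|$. It contains $1$. Suppose that it generates a discrete group.

Let $\Theta$ be the spectral projection of $M_h$ for $\theta_N$. Neither of the polynomials

$$\psi(u\hat M)\,\psi(u\hat M'),\qquad\ell(q_+M\Theta M')$$

vanishes identically on $\mathbf G\times\mathbf G$: the first equals $1$ at $(I,I)$, and the second is non-zero by irreducibility on $\mathbb R^N$. Since $\mathbf G\times\mathbf G$ is an irreducible variety, both are non-zero at $(M_g,M_{g'})$ for some $g,g'\in\Gamma_0$.

Expand over distinct eigenvalues:

$$\psi(u\hat M_{gh^ng'})=\sum_jc_j\mu_j^n,\qquad\ell(q_+M_{gh^ng'})=\sum_id_i\theta_i^n.$$

The coefficients of $\mu^n$ and $\theta_N^n$ are non-zero by our choice, and that of $\theta_1^n$ is positive. Thus $\phi(gh^{n+1}g')/\phi(gh^ng')\to\nu$. By discreteness, this ratio eventually equals $\nu$. So for some $c'\ne0$ and all large $n$,

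$$\sum_jc_j\mu_j^n=c'\Big(\frac\mu{\theta_1^2}\Big)^n\Big(\sum_id_i\theta_i^n\Big)^2.$$

The right side contains $(\mu\theta_N^2/\theta_1^2)^n$ with a non-zero coefficient. Its base is smaller than $\theta_N^2$, because $\mu\le\theta_1\theta_2<\theta_1^2$. But each $\mu_j$ is a product of two eigenvalues of $M_h$, so $\mu_j\ge\theta_N^2$. This contradicts the linear independence of geometric sequences. □

Decompose $V=\bigoplus_kV_k$ into $\Gamma$-irreducible subspaces. An invariant family satisfies $W_x\hat M_g\subset W_{x'}$ for all $x,x'$ and $g\in\Sigma$. Since $\hat M_g$ is invertible, such a family does not depend on $x$. Hence each $V_k$ is simple, and by Lemma 4.3 at least one is critical.

**Lemma 6.3.** *The function $s\mapsto\alpha_s$ is strictly decreasing.*

*Proof.* Otherwise, concavity of $s\alpha_s$ gives an $s$ with $\alpha_{s/2}=\alpha_s$. Lemmas 4.1–4.3 then apply to both exponents, with the same chain. Let $V_k$ be critical for $s/2$, with harmonic function $H'$. By Jensen's inequality it is also critical for $s$, with harmonic function $H$.

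On $\{w\ne0\}$ the function $H'^2/H$ attains a maximum $\kappa$. At a maximizer $\xi=(x,q,w)$,

$$H'^2=(\Pi H')^2\le\Pi(H'^2)\le\kappa\Pi H=\kappa H=H'^2.$$

So $\xi_1$ is almost surely a maximizer with $H'(\xi_1)=H'(\xi)$. By continuity and induction, $H'$ is constant on the $\Gamma$-orbit of $\xi$.

Extend $H'$ to sets by taking maxima, and apply Lemma 6.2 to $S=\{(q,\pm w)\}$. Constancy on the orbit forces $\nu=1$. Then every $aS_+$, $a\in A$, lies in the orbit closure. This forces $A=\{1\}$, a contradiction. □

*Proof of Theorem 6.1.* By Lemma 6.3 we have $\alpha_s<\alpha_0$, so Lemma 4.4 is available. For a set $S$ define

$$Z(S)=\sup_{n\ge0}\ \max_{(q,w)\in S}e^{\alpha n}\frac{|\mathbf 1(w\hat M_n)|}{|qM_n|^2}\le cR\|S\|.$$

We first show that $t^s\mathrm P_x(Z(S)>t)$ converges.

*Step 1: reduction to the critical part.* Let $V^c$ be the sum of the critical $V_k$. Fix $q\in\mathcal P_0$ and a basis of $V$ made of vectors from the $V_k$. For a basis vector $w$ put $\Psi_w=\sup_m\Lambda_m\|w_m\|$. By (6), $e^{\alpha n}\|w\hat M_n\|/\|M_n\|^2\le c\Psi_w$ for all $n$.

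If $w\notin V^c$, geometric decay gives $\mathrm E_x\Psi_w^s<\infty$. If $w\in V^c$, then (7) and (9) give, for $t\ge\|w\|$,

$$\mathrm P_x(\Psi_w>t)\le\mathrm P_x(\sigma<\infty)+ct^{-s-1}\mathrm E_x\sum_{m<\sigma}\|w_m\|^{s+1}\le ct^{-s}.$$

It follows that

$$\mathrm P_x(R>t)\le ct^{-s},\qquad t>0.\tag{11}$$

Moreover, projecting $S$ on $V^c$ along the other $V_k$ changes $Z(S)$ by a variable with finite $s$-th moment. Such a change affects neither the existence nor the value of the limit. We may thus work on the space $\Xi$ of states $\xi=(x,S)$ with $S\subset\mathcal P_0\times V^c$ and $\|S\|>0$. The chain does not leave $\Xi$, and $\{\|\xi\|=1\}$ is compact.

*Step 2: a harmonic function on $\Xi$.* If $\|S\|,\|S'\|\le2$, then (6) gives

$$|Z(S)-Z(S')|\le cR\,d_H(S,S'),\qquad\big|\|S_m\|-\|S'_m\|\big|\le cR_m\,d_H(S,S').\tag{12}$$

Lemma 4.2, applied to each $V_k$, shows that $\sup_m\mathrm E_xR_m^s<\infty$ and that $\mathrm E_x\|\xi_m\|^s\asymp\|\xi\|^s$ on $\Xi$, uniformly in $m$. By (12) the functions $\xi\mapsto\mathrm E_x\|\xi_m\|^s$ are locally equicontinuous. A limit point $H$ of their Cesàro means is continuous, harmonic, homogeneous of degree $s$, and $\asymp\|\xi\|^s$. Thus (9) holds on $\Xi$.

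*Step 3: limit points of the smoothed tail.* Fix $\eta>0$. Let $\chi$ be non-decreasing and Lipschitz, equal to $0$ on $[0,1]$ and to $1$ on $[1+\eta,\infty)$. Put $F(\xi)=\mathrm E_x\chi(Z(S))$. For any function $f$ on $\Xi$ write $f_t(\xi)=t^sf(\xi/t)$.

The times $n<T_1$ contribute at most $c\Lambda_0\|\xi\|$ to $Z(S)$, so $0\le F-\Pi F\le\mathrm P_x(c\Lambda_0\|\xi\|>1)$. With (7) and (11) this yields

$$0\le F_t\le c\|\xi\|^s,\qquad0\le F_t-\Pi F_t\le c\|\xi\|^{s+1}/t.\tag{13}$$

If $\|S\|,\|S'\|\le2$ and $d=d_H(S,S')$, then (11) and (12) give

$$|F_t(x,S)-F_t(x,S')|\le t^s\Big(c\sqrt d\;\mathrm P_x(cR>t)+\mathrm P_x(R>t/\sqrt d)\Big)\le c\,(d^{1/2}+d^{s/2}).$$

By scaling, the $F_t$ are locally equicontinuous on all of $\Xi$. Their locally uniform limit points as $t\to\infty$ form a non-empty compact set $\mathcal H$, invariant under $f\mapsto f_t$. By (13), each $f\in\mathcal H$ is harmonic and satisfies $0\le f\le c\|\xi\|^s$.

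*Step 4: the limit points are homogeneous.* Fix $z>1$ and a sign, and consider

$$\pm\frac{(f_z-f)(\xi)}{H(\xi)},\qquad(f,\xi)\in\mathcal H\times\Xi.$$

This quotient is unchanged by $(f,\xi)\mapsto(f_t,t\xi)$. It therefore attains its maximum $\kappa$, on a closed set $\mathcal E$. The function $\kappa H\mp(f_z-f)$ is continuous, harmonic and non-negative. Hence $(f,\xi)\in\mathcal E$ implies

$$(f_t,\ t\xi g)\in\mathcal E\qquad\text{for all }t>0,\ g\in\Gamma.\tag{14}$$

Apply Lemma 6.2 to a maximizing state $(x,S)$, and put $\xi_+=(x,S_+)$. Call $I\subset(0,\infty)$ *admissible* if a single $f\in\mathcal H$ satisfies $(f,t\xi_+)\in\mathcal E$ for all $t\in I$. Dilates of admissible sets are admissible.

Use (14) with $\nu^{-n}$ and $g_0h^n$, and pass to a convergent subsequence of $f_{\nu^{-n}}$. This shows that $\{1\}$ is admissible. The same argument with $gh^n$ shows that $IA$ is admissible whenever $I$ is, since the subsequence does not depend on $g$.

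Every finite subset of the group generated by $A$ has a dilate inside some product $A\cdots A$, and is therefore admissible. This group is dense and $\mathcal H$ is compact, so every finite subset of $(0,\infty)$ is admissible.

Take $I=\{1,z^{-1},\dots,z^{-(k-1)}\}$. Telescoping gives an $f\in\mathcal H$ with

$$\pm(f_{z^k}-f)(\xi_+)=k\kappa H(\xi_+).$$

The left side is bounded uniformly in $k$ and $f$, so $\kappa=0$. As both signs are allowed, $f_z=f$ for all $f\in\mathcal H$ and all $z>1$.

*Step 5: convergence.* Let $F_{t_j}\to f$, where $t_j\to\infty$. By (13),

$$\varepsilon_j=\sup_{\|\xi\|\ge1}\frac{|F_{t_j}-f|(\xi)}{\|\xi\|^{s+1}}\to0.$$

Start the chain at $\xi$ with $\|\xi\|\le1$, and let $\sigma$ be the first time that its norm exceeds $1$. Optional stopping, justified as in Lemma 4.4, gives

$$(F_{t_j}-f)(\xi)=\mathrm E_x\big[(F_{t_j}-f)(\xi_\sigma);\sigma<\infty\big]+\mathrm E_x\sum_{m<\sigma}(F_{t_j}-\Pi F_{t_j})(\xi_m).$$

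By (9) and (13), this has modulus at most $c(\varepsilon_j+1/t_j)\|\xi\|^s$. Replace $\xi$ by $\xi t_j/t$ and use the homogeneity of $f$. The same bound then holds for $|F_t-f|(\xi)$ for every $t\ge t_j$. By scaling, $F_t\to f$ on all of $\Xi$.

Finally,

$$F_t(\xi)\le t^s\mathrm P_x(Z(S)>t)\le(1+\eta)^sF_{t/(1+\eta)}(\xi).$$

Since $\eta$ is arbitrary, the middle term converges.

*Step 6: the first cycle.* By (3) and Lemma 3.2, $C_\alpha=\max(C',Z')$, where $C'\le cJ$ collects the times $n<T_1$. Given $\mathcal F_{T_1}$, the variable $Z'$ is distributed as $Z(S)$ under $\mathrm P_{X_{T_1}}$. Here $S$ is the image of $S^\epsilon$ under $(T_1,G_1)$, and $\|S\|\le cJ$.

Thus $t^s\mathrm P(Z'>t\mid\mathcal F_{T_1})$ converges, and by (11) it is at most $cJ^s$. Under (M) this bound is integrable, and also $t^s\mathrm P(C'>t)\to0$. Dominated convergence shows that $t^s\mathrm P(C_\alpha>t)$ has a finite limit. The limit is positive by Theorem 5.1(c). Hence $\mathrm EC_{\alpha_s}^s=\infty$, and parts (a) and (b) of Theorem 5.1 give the last assertion. □

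We close with two applications to Gaussian read-outs.

**Example 6.1.** Let $Q^*$ be primitive, and let $Q$ be primitive and invertible. Let all true and assumed densities be Gaussian on $\mathbb R$, the assumed ones being distinct. If the assumed variances $\sigma_x^2$ are not all equal, the hypothesis of Proposition 2.1 fails. Theorem 6.1 nevertheless gives the exact tail for every $s$ when $\epsilon>0$. For $\epsilon=0$ it does so whenever $s(\sigma_{\min}^{-2}-\sigma_{\max}^{-2})<(\sigma^*_{\max})^{-2}$, where $\sigma^*_{\max}$ is the largest true standard deviation.

**Example 6.2.** The exponent in Proposition 2.1 cannot in general be chosen independently of $s$, even in a correctly specified model. Take

$$Q=Q^*=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix}$$

and Gaussian read-outs with unit variances and different means. All moments of $\delta(Y_0)$ are then finite.

For each $u>0$, the first $n$ ratios $b^2(Y_k)/b^1(Y_k)$ lie in $[u,u+1]$ with probability at least $\pi_u^n$, for some $\pi_u>0$. Divide the factors of $M_n$ by $b^1(Y_k)$. On this event $|\det M_n|\ge(u/2)^n$ and $\|M_n\|\le c_u\theta_u^n$, where $\theta_u$ is the positive root of $2\theta^2=\theta+u+1$. By (10),

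$$\alpha_s\le\log(2\theta_u^2/u)+s^{-1}\log(1/\pi_u).$$

Letting $s\to\infty$ and then $u\to\infty$ shows that $\alpha_s\to0$. So every $\alpha\in(0,\alpha_0)$ equals $\alpha_s$ for exactly one $s$, and for that $s$ we have $\mathrm P(C_\alpha>t)\sim ct^{-s}$.
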